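# Lemke's Algorithm on Networks: Random Versus Fixed Covering Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Apart from ties, Lemke's algorithm leaves its user one choice, the covering vector. For minimum cost flow problems in inequality form we prove two results about this choice.

1. If the entries of the covering vector are independent and uniform on [0,1], the expected number of pivots on any connected network with $m$ arcs is $O(m^3\log m)$ for linear costs of either sign, and $O(m^4\log m)$ for separable convex quadratic costs.
2. If any positive covering vector is fixed for the complete directed network on $n$ nodes, then some linear costs, demands and capacities force $2^{\Omega(n^{1/4})}$ pivots.

The first result is a case of a bound for complementarity problems with matrix $G+D$, where $G$ is integral and positive semidefinite and $D$ is diagonal and non-negative. The bound is polynomial in the dimension and the largest subdeterminant of $G$. It does not involve the right-hand side or the magnitudes of the entries of $D$.

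## INTRODUCTION

Lemke's algorithm [13] solves linear and convex quadratic programs by adding an artificial column, the covering vector, and pivoting until its coefficient reaches zero. On linear programs it amounts to Dantzig's self-dual parametric method [7].

Zadeh [20] applied it to network problems with non-negative costs, placing the artificial variable in a single row. He showed that it then imitates Big-M Simplex, so the networks of [19] take exponentially many pivots. He closed with an example in which negative costs make the methods diverge. This leaves the question of whether the bad behavior belongs to Lemke's algorithm or only to that start.

We show that no positive covering vector chosen in advance removes the bad behavior, and that a random one does. The method analyzed is the following.

1. Write down the optimality conditions.
2. Draw the covering vector uniformly from the unit cube.
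3. Run Lemke's algorithm until it stops.

The data are arbitrary, and there is no scaling, Phase I or restart. The expected number of pivots is strongly polynomial for every linear or separable convex quadratic program with a totally unimodular constraint matrix (Theorem 1 and Corollary 1). We know of no earlier polynomial bound for Lemke's algorithm on general network problems. Classical probabilistic bounds such as [1] average over the data.

The closest earlier results concern randomized shadow vertex methods for linear programs with small subdeterminants [3], [6]. Those methods abandon the perturbed path before its end, fix a constraint, and begin again in a lower dimension. We take from Dadush and Hähnle [6] the idea of counting pivots by surface area. Two further difficulties arise here. The path must be followed to its end, and quadratic weights make the subdeterminants of the system arbitrary. Lemmas 2 and 4 overcome them.

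Strongly polynomial algorithms for these problems are already known. Végh [17] gave one for quadratic flows, and Cui, Li and Miao [5] recently extended Tardos's theorem to separable convex quadratic programs. Neither is a pivoting method. For linear flows, a dual simplex rule guided by scaling needs only $O(m^2\log n)$ pivots [14]. What is new is that Lemke's original algorithm is strongly polynomial in expectation on all these flow problems and totally unimodular programs.

Earlier lower bounds let the adversary choose the parametric direction [19] or the matrix. For instance, Black [2] builds linear programs with very thin cones on which every shadow path is long. In Theorem 2 the matrix is that of a fixed network and the covering vector is given to us. We find, inside the complete network, a subdivided copy of a bad network on which the given vector almost cancels around every cycle.

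## Complementary Formulation

Given an $N\times N$ matrix $M$ with $N\ge2$, a vector $q$, and a covering vector $d>0$, Lemke's algorithm follows a path of solutions of

$$w=q+\theta d+Mz,\qquad w,z\ge0,\qquad w\cdot z=0,\qquad \theta\ge 0. \tag{1}$$

It starts on the ray where $z=0$ and $\theta$ is large. The first pivot makes $\theta$ basic. Each later pivot enters the complement of the variable that just left. The algorithm stops when $\theta$ reaches zero or when the entering variable is unblocked. We let $\theta$ leave whenever it can, and break other ties lexicographically.

Call $M$ *positive semidefinite* if $z\cdot Mz\ge0$ for all $z$. Symmetry is not required. We use two classical facts about such matrices [4], [13]. First, the algorithm repeats no basis, and either reaches $\theta=0$ or shows that $q+Mz\ge0$, $z\ge0$ is infeasible. In particular, a feasible system has a complementary solution. Second,

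$$z\cdot Mz=0\quad\text{implies}\quad (M+M^T)z=0. \tag{2}$$

Let $E$ be the incidence matrix of a connected network with $n$ nodes and $m$ arcs, so that $Ex$ lists the net inflows. The flow problem is

$$\text{minimize }\sum_a \left(c_ax_a+\tfrac12 r_ax_a^2\right)\quad\text{subject to}\quad Ex\ge b,\quad 0\le x\le u, \tag{3}$$

where $r\ge0$. When the demands $b$ sum to zero the node inequalities force equality, as in [20]. The optimality conditions have $q=(c,-b,u)$ and $M=G+D$, where

$$G=\begin{pmatrix}0&-E^T&I\\ E&0&0\\ -I&0&0\end{pmatrix},\qquad D=\operatorname{diag}(r,0,0).$$

**Observation 1:** Write $d=(d^c,d^b,d^u)$. At any solution of (1), the first block $x$ of $z$ is optimal for (3) with linear costs $c+\theta d^c$, demands $b-\theta d^b$ and capacities $u+\theta d^u$.

In the next four sections $M=G+D$, where $G$ is any integral positive semidefinite matrix and $D$ is diagonal with entries $D_j\ge0$. We write

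- $\Delta$ = the largest absolute value of a subdeterminant of $G$, taken to be at least 1,
- $\|G\|$ = the sum of the absolute values of the entries of $G$,
- $p$ = the number of distinct positive values among the $D_j$,
- $U=[0,1]^N$ and $K=2N\Delta$.

The $j$-th columns of $I$, $G$ and $M$ are $I_j$, $G_j$ and $M_j$.

## Walls

**Definition:** Let $J$ be a set of indices and let $e\notin J$. Suppose the $N-1$ vectors $-M_j$ $(j\in J)$ and $I_j$ $(j\notin J\cup\{e\})$ are independent. Their combinations with positive coefficients form the *wall* $(J,e)$.

Let $\nu$ be a non-zero normal of this wall, and put $\mu=G^T\nu$. Up to scale, $\nu$ is determined by

$$\nu_j=0\quad(j\notin J\cup\{e\}),\qquad \mu_j=-D_j\nu_j\quad(j\in J). \tag{4}$$

The wall is *regular* if $(\nu_e,\mu_e)\ne(0,0)$. For regular walls we scale so that $|\nu_e|+|\mu_e|=1$.

**Observation 2:** For almost every $d\in U$, the number of pivots is at most one more than the number of regular walls met by the ray $\{q+\theta d:\theta>0\}$.

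**Proof:** Almost every $d$ lies outside all subspaces spanned by $q$ and $N-2$ columns of $[I,-M]$. For such $d$, every pivot but the last ends in a basis where $\theta$ and $N-1$ other variables are positive and one pair $e$ is non-basic. Thus $q+\theta d$ lies on a wall $(J,e)$, and $\nu\cdot d\neq0$. Different bases give different pairs $(J,e)$.

Suppose this wall is not regular. Then $\nu$ is orthogonal to $I_e$ and $M_e$ as well. Let $(\dot z,\dot w,\dot\theta)$ be the direction along which the basis was reached. Multiplying $\dot w=\dot\theta d+M\dot z$ by $\nu$ gives $\dot\theta=0$.

Since $\dot z\cdot\dot w=0$, (2) now gives $M^T\dot z=-\dot w$. Hence $\dot z$ is normal to the wall and is a multiple of $\nu$. It follows that $\dot z_e=\dot w_e=0$. This is impossible, because one variable of pair $e$ has just been driven to zero. ⊠

**Observation 3:** Fix $e$, and let $v$ be $I_e$ or $G_e$. Points on walls $(J,e)$ and $(J',e)$ with $J\neq J'$ never differ by a multiple of $v$.

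**Proof:** Write the points as $w-Mz$ and $w'-Mz'$. Put $\xi=z-z'$ and $\eta=w-w'$. Then $\xi_e=\eta_e=0$, and

$$\xi\cdot\eta=-z\cdot w'-z'\cdot w<0.$$

If $\eta-M\xi=tI_e$, then $\xi\cdot\eta=\xi\cdot M\xi\ge0$. If $\eta-M\xi=tG_e$, then $\eta=G(\xi+tI_e)+D\xi$, and multiplying by $\xi+tI_e$ again gives $\xi\cdot\eta\ge0$. Both cases are contradictory. ⊠

## Circuits

A vector *conforms* to another if each of its non-zero entries has the sign of the corresponding entry of the other. A *circuit* is a non-zero vector of minimal support in the subspace $\{(\nu,\mu):\mu=G^T\nu\}$.

Every vector of this subspace is a sum of circuits that conform to it [16]. By Cramer's rule, each circuit is a positive multiple of an integral vector with entries at most $\Delta$ in absolute value.

The first lemma is a standard proximity argument, applied to the primal and dual variables together.

**Lemma 1:** If $\xi_j\eta_j\le0$ for all $j$, then for every $j$,

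$$\min(|\xi_j|,|\eta_j|)\le\Delta\|\eta-G\xi\|_1 .$$

**Proof:** The vectors that conform to $(\xi,\eta)$ and have the same value of $\eta-G\xi$ form a pointed polyhedron. Its vertices are basic solutions, so their entries are at most $\Delta\|\eta-G\xi\|_1$ in absolute value.

Write $(\xi,\eta)$ as a convex combination of vertices plus a recession vector $(\xi',\eta')$. Then $\eta'=G\xi'$, so the non-positive numbers $\xi'_j\eta'_j$ have a non-negative sum. Hence for each $j$ either $\xi'_j=0$ or $\eta'_j=0$. ⊠

The next lemma generalizes the fact that a resistor network amplifies neither current nor voltage, whatever its resistances [18].

**Lemma 2:** For a regular wall, every entry of $(\nu,\mu)$ has absolute value at most $\Delta$.

**Proof:** Write $(\nu,\mu)$ as a sum of conforming circuits. Suppose one of them, $(\nu',\mu')$, has $\nu'_e=\mu'_e=0$.

By (4), $\nu_j\mu_j\le0$ for $j\neq e$. Hence $\nu'\cdot\mu'\le0$. As $G$ is positive semidefinite, equality holds, and (2) applied to $G$ gives

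$$\nu\cdot\mu'+\mu\cdot\nu'=\nu\cdot(G^T+G)\nu'=0 .$$

Every term $\nu_j\mu'_j$ and $\mu_j\nu'_j$ on the left is non-positive, so all of them vanish. Thus $\nu'_j=\mu'_j=0$ wherever $\nu_j$ and $\mu_j$ are both non-zero. At the remaining indices, the equations (4) pass to $(\nu',\mu')$ by conformity. So $\nu'$ is a non-zero normal of the wall, contradicting regularity.

Each circuit in the sum therefore has entries bounded by $\Delta(|\nu'_e|+|\mu'_e|)$. By conformity these bounds add up to $\Delta$. ⊠

## Scales

The parameter $\theta$ may pass through arbitrarily many orders of magnitude. We show that only polynomially many of them matter. Lemma 3 is a version of a lemma of Goemans, reported in [15].

**Lemma 3:** Fix $a\in\mathbb R^k$ and put $L=2k\Delta$. The non-zero numbers $|a\cdot g|$, for integral $g$ with $\|g\|_\infty\le\Delta$, lie in at most $2k+1$ intervals of the form $[h/L,h]$.

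**Proof:** Let $h_1$ be the largest of the numbers, and let $h_{i+1}$ be the largest one below $h_i/L$. Continue to $h_s$, and write $h_i=a\cdot g^i$. The system

$$(g^i-Lg^{i+1})\cdot x\ge0\quad(i<s),\qquad g^s\cdot x\ge1$$

is feasible. By Cramer's rule it has a solution with $\|x\|_\infty\le(k(L+1)\Delta)^k\le L^{2k}$. Then $L^{s-1}\le g^1\cdot x<L^{2k+1}$, so $s\le 2k+1$. ⊠

**Lemma 4:** There is a set $H$ of at most $(6N+1)(p+1)$ positive numbers, depending only on $G$, $D$ and $q$, with the following property. If $\theta>0$ and a regular wall with $\nu\cdot q\ne0$ meets $q+\theta U$, then for some $h\in H$,

$$\theta\ge h/K\qquad\text{and}\qquad|\nu\cdot q|\le\min(K\theta/2,\;3K^3h).$$

**Proof:** Let $\theta_0\ge0$ be least such that $q+\theta_0\mathbf 1+Mz\ge0$, $z\geq0$ is feasible. Fix a complementary solution $(z^*,w^*)$ of that system.

Suppose $q+\theta d=w-Mz$ lies on the wall $(J,e)$, with $d\in U$. Here $z$ is supported on $J$, and $w$ vanishes on $J\cup\{e\}$. Since $d\le\mathbf 1$, we have $\theta\ge\theta_0$. Lemma 2 gives $|\nu\cdot q|=\theta|\nu\cdot d|\le K\theta/2$.

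Let $X$ agree with $z^*$ on $J$ and vanish elsewhere, and put $\xi=z-X$. We claim that

$$\min(1,D_j)\,|\xi_j|\le N\Delta\theta\qquad(j\in J). \tag{5}$$

Apply Lemma 1 to $z-z^*$ and $\eta=(w-w^*)-D(z-z^*)$. Their coordinatewise products are non-positive, and $\eta-G(z-z^*)=\theta d-\theta_0\mathbf 1$ has 1-norm at most $N\theta$. For $j\in J$ we have $\eta_j=-w_j^*-D_j\xi_j$. Either $w^*_j=0$, or $z_j^*=0$ and so $\xi_j\ge0$. In both cases $|\eta_j|\ge D_j|\xi_j|$, which proves (5).

Now put

$$\hat q=q+MX=w-\theta d-G\xi-D\xi .$$

Since $X$ is supported on $J$, we have $\nu\cdot\hat q=\nu\cdot q$.

For $j\in J$ with $D_j>0$, let $\alpha_j=\max(1,D_j)$ and $\beta_j=\max(1,1/D_j)$. For all other $j$, let $\alpha_j=\beta_j=1$. Define

$$W(\nu',\mu')=\sum_j\left(\alpha_j|\nu'_j|+\beta_j|\mu'_j|\right).$$

For $j\in J$ with $D_j>0$, (4) gives $\alpha_j|\nu_j|=\beta_j|\mu_j|=\max(|\nu_j|,|\mu_j|)$. Hence $W(\nu,\mu)\le K$ by Lemma 2. Since $W$ is additive over conforming sums, some circuit $(\nu',\mu')$ conforming to $(\nu,\mu)$ satisfies

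$$\rho:=\frac{|\nu'\cdot\hat q|}{W(\nu',\mu')}\ge\frac{|\nu\cdot q|}{K}>0. \tag{6}$$

By conformity, $\nu'\cdot w=0$, and $\mu'_j=0$ whenever $j\in J$ and $D_j=0$. So (5) gives

$$|\nu'\cdot\hat q|\le\theta\|\nu'\|_1+\sum_{j\in J}\left(|\mu'_j|+D_j|\nu'_j|\right)|\xi_j|\le(1+N\Delta)\,\theta\,W(\nu',\mu').$$

Thus

$$\rho\le K\theta. \tag{7}$$

It remains to locate $\rho$. Scale the circuit to be integral with entries at most $\Delta$ in absolute value. Then

$$\nu'\cdot\hat q=\sum_j\nu'_jq_j+\sum_{j\in J}\mu'_jz^*_j+\sum_{j\in J}\nu'_jD_jz_j^*$$

is an integral combination of the $3N$ fixed numbers $q_j$, $z_j^*$, $D_jz_j^*$. By Lemma 3, its absolute value lies in one of $6N+1$ fixed intervals whose endpoints have ratio $3K$.

The denominator of $\rho$ lies in $[\omega,K\omega]$, where $\omega$ is the largest weight on the support of the circuit. This weight is 1 or one of the numbers $\max(D_j,1/D_j)$, so it has at most $p+1$ possible values.

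Hence $\rho$ lies in one of $(6N+1)(p+1)$ fixed intervals $[h,3K^2h]$. Let $H$ consist of their left endpoints, and apply (6) and (7). ⊠

## A Random Covering Vector

**Theorem 1:** Let $M=G+D$, with $G$ integral and positive semidefinite and $D$ diagonal and non-negative. Let $q$ be any real vector, and let $d$ be uniform on $[0,1]^N$. The expected number of pivots of Lemke's algorithm is at most

$$B=1+21\,(p+1)\,(N+\|G\|)\,N^2\Delta\,\ln(6N\Delta).$$

**Proof:** Put

$$a(\theta)=\sum_{h\in H,\ h\le K\theta}\min(K\theta/2,\;3K^3h).$$

By Lemma 4, every regular wall that meets $q+\theta U$ satisfies

$$|\nu\cdot q|\le a(\theta)=a(\theta)\left(|\nu\cdot I_e|+|\nu\cdot G_e|\right). \tag{8}$$

Let $F$ be a regular wall, and put $t=1/\theta$. Then $q+\theta d\in F$ exactly when $d=y-tq$ for some $y\in F$. If $\nu\cdot q=0$, the ray meets $F$ with probability zero. Otherwise the map $(t,y)\mapsto y-tq$ is injective, with Jacobian $|\nu\cdot q|/\|\nu\|_2$. In both cases

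$$\Pr(\text{the ray meets }F)=\int_0^\infty\frac{|\nu\cdot q|}{\|\nu\|_2}\;\operatorname{area}\big(F\cap(tq+U)\big)\,dt, \tag{9}$$

where area means $(N-1)$-dimensional volume.

Fix $e$, and let $v$ be $I_e$ or $G_e$. If $v\neq0$, orthogonal projection along $v$ multiplies areas in $F$ by $|\nu\cdot v|/(\|\nu\|_2\|v\|_2)$. By Observation 3, the walls $(J,e)$ have disjoint projections. The projection of a unit cube has area $\|v\|_1/\|v\|_2$. Summing over the regular walls with this $e$, we obtain

$$\sum_{F}\frac{|\nu\cdot v|}{\|\nu\|_2}\;\operatorname{area}\big(F\cap(tq+U)\big)\le\|v\|_1. \tag{10}$$

This also holds when $v=0$.

Insert (8) into (9), apply (10), and sum over $e$. The expected number of regular walls met is at most

$$(N+\|G\|)\int_0^\infty a(\theta)\,\frac{d\theta}{\theta^2}.$$

Each $h\in H$ contributes to the integral

$$\int_{h/K}^{6K^2h}\frac{K}{2\theta}\,d\theta+\int_{6K^2h}^\infty\frac{3K^3h}{\theta^2}\,d\theta=\frac K2\left(\ln(6K^3)+1\right)\le3N\Delta\ln(6N\Delta).$$

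Since $|H|\le7N(p+1)$, Observation 2 completes the proof. ⊠

**Corollary 1:** With a uniformly random covering vector, Lemke's algorithm processes (3) in $O(m^3\log m)$ expected pivots when $r=0$, and in $O(m^4\log m)$ expected pivots for any $r\ge0$.

For constraints $Ax\ge b$, $x\ge0$, where $A$ is totally unimodular with $N$ rows and columns in all, the bounds are $O(N^4\log N)$ for linear objectives and $O(N^5\log N)$ for separable convex quadratic objectives.

**Proof:** In each case $G$ is skew-symmetric and totally unimodular, so $\Delta=1$. For (3) we have $N=n+2m$, $\|G\|=6m$ and $p\le m$. In general $\|G\|\le N^2$ and $p\le N$. ⊠

**Remark:** Finitely many random bits suffice. By Cramer's rule, the run is determined by the signs of the $N\times N$ subdeterminants of $[I,-M,d,q]$. There are at most $2^{2N+2}$ of them, and each is affine in $d$.

Round the entries of $d$ up to multiples of $\varepsilon=2^{-5N-3}$. Each sign changes with probability at most $2N\varepsilon$. No run has more than $N2^N$ pivots, so the expectation grows by at most 1. For rational data, tableau entries are ratios of subdeterminants and have polynomial length. The algorithms of Corollary 1 therefore run in strongly polynomial expected time.

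## A Counting Network

We now turn to fixed covering vectors. We use the form of Zadeh's network [19] given by Disser and Skutella [8], and include the short proof of the property we need.

The network $\mathcal C_0$ is one arc $(s_0,t_0)$ of cost 0 and capacity 1. To obtain $\mathcal C_i$ from $\mathcal C_{i-1}$, add nodes $s_i,t_i$ and four arcs of capacity $2^{i-1}$:

- the *straight* arcs $(s_i,s_{i-1})$ and $(t_{i-1},t_i)$, of cost 0,
- the *cross* arcs $(s_i,t_{i-1})$ and $(s_{i-1},t_i)$, of cost $2^{i-1}-\frac12$.

**Lemma 5:** The least cost of sending $F$ units from $s_i$ to $t_i$ in $\mathcal C_i$ has slope $j$ for $F\in[j,j+1]$, where $j=0,\dots,2^i-1$.

**Proof:** We construct by induction a flow of value $F$ and node numbers $\pi$ that satisfy complementary slackness, with $\pi(t_i)-\pi(s_i)=j$. The case $i=0$ is immediate. Put $T=2^{i-1}$.

If $j<T$, send $F$ along the straight arcs and through $\mathcal C_{i-1}$. Give $s_i,t_i$ the numbers of $s_{i-1},t_{i-1}$. The empty cross arcs have reduced cost $T-\frac12-j>0$.

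If $j\ge T$, put $j'=2T-1-j$. Saturate the straight arcs, send $F-T$ on each cross arc, and send $2T-F\in[j',j'+1]$ through $\mathcal C_{i-1}$. Choose $\pi(s_i)$ and $\pi(t_i)$ so that the cross arcs have reduced cost zero. The saturated straight arcs then have reduced cost $j'-T+\frac12<0$, and $\pi(t_i)-\pi(s_i)=2T-1-j'=j$. ⊠

## Balanced Subdivisions

Let $V$ be a finite set of nodes. Give each ordered pair a label $\lambda(x,y)\in\mathbb Z_R$, with $\lambda(y,x)=-\lambda(x,y)$ and $\lambda(x,x)=0$.

**Definition:** A subgraph of the complete graph on $V$ is *balanced* if the labels sum to zero around each of its cycles. The *lift* is the graph on $V\times\mathbb Z_R$ in which $(x,a)$ is adjacent to $(y,a+\lambda(x,y))$ for every $y\in V$, including $y=x$. We say that $(x,a)$ *lies over* $x$.

The next proof uses the method of counting closed walks developed for rainbow cycles in [11] and [12].

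**Lemma 6:** Suppose $s\ge2$ and $2^s\ge|V|R$. In a uniformly random closed walk of length $2s$ in the lift, any two given distinct positions lie over the same node with probability at most $2/|V|$.

**Proof:** Let $P$ be the adjacency matrix of the lift divided by $|V|$. It is symmetric and stochastic. Let $f_a$ be an orthonormal basis of eigenvectors, with eigenvalues $\sigma_a$. Let $\Pi_x$ be the coordinate projection onto the vertices over $x$.

For positions $j$ steps apart, the probability is $T_j/\operatorname{tr}P^{2s}$, where

$$T_j=\sum_x\operatorname{tr}\left(\Pi_xP^j\Pi_xP^{2s-j}\right)=\sum_{a,b}\sigma_a^j\sigma_b^{2s-j}\sum_x(f_a\cdot\Pi_xf_b)^2 .$$

For $\alpha,\beta\ge0$ and $2\le j\le2s-2$ we have

$$\alpha^j\beta^{2s-j}+\alpha^{2s-j}\beta^j\le\alpha^2\beta^{2s-2}+\alpha^{2s-2}\beta^2 .$$

Hence $T_j\le T_2$ in this range.

A walk of one or two steps that begins and ends over $x$ returns to its starting vertex. So $\Pi_xP\Pi_x=\Pi_xP^2\Pi_x=\Pi_x/|V|$. This gives $T_2=\operatorname{tr}P^{2s-2}/|V|$ and $T_1=T_{2s-1}=\operatorname{tr}P^{2s-1}/|V|\le T_2$.

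Finally, Hölder's inequality and $\operatorname{tr}P^{2s}\ge1$ give

$$\operatorname{tr}P^{2s-2}\le(|V|R)^{1/s}\left(\operatorname{tr}P^{2s}\right)^{1-1/s}\le2\operatorname{tr}P^{2s}. \qquad ⊠$$

**Lemma 7:** Let $k,\ell$ be positive integers with $4^\ell\ge|V|R$ and $|V|\ge(4\ell(k+1))^2$. Then there is a balanced subdivision, with at most $4\ell(k+1)$ edges, of the undirected graph underlying $\mathcal C_k$.

**Proof:** We choose closed walks $C_0,\dots,C_k$ of length $4\ell$ in the lift. Name the positions $0,\ell,2\ell,3\ell$ of $C_i$ as $s_{i-1},s_i,t_{i-1},t_i$. Let $Z_i$ be the ordered pair of vertices at $s_i,t_i$.

Choose $C_0$ uniformly. Given the earlier walks, choose $C_{i+1}$ uniformly among closed walks having $Z_i$ at positions $0$ and $2\ell$. We regard these two positions as shared by $C_i$ and $C_{i+1}$. By rotational symmetry, each $C_i$ is itself uniformly distributed.

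We claim that any two distinct positions $g,g'$ lie over the same node with probability at most $2/|V|$. If they belong to a common walk, this is Lemma 6.

Otherwise, let $C_i$ be the last walk containing $g$ and $C_j$ the first containing $g'$. We may assume $i<j$. Given $Z_i$ and $Z_{j-1}$, the nodes under $g$ and $g'$ are independent. Their distributions $\alpha$ and $\beta$ depend only on $Z_i$ and on $Z_{j-1}$, respectively. So the probability is

$$\mathbb E(\alpha\cdot\beta)\le\tfrac12\mathbb E\|\alpha\|_2^2+\tfrac12\mathbb E\|\beta\|_2^2 .$$

Given $Z_i$, the two halves of $C_i$ from $s_i$ to $t_i$ are independent and identically distributed. Thus $\mathbb E\|\alpha\|_2^2$ is the probability that $g$ and its mirror image in the other half lie over the same node. These positions are distinct, since $g$ is neither $s_i$ nor $t_i$, and so Lemma 6 applies. The same argument bounds $\mathbb E\|\beta\|_2^2$, proving the claim.

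There are fewer than $|V|/2$ pairs of positions. With positive probability, then, all positions lie over different nodes. Project such a choice to $V$. The result is balanced, because each label is a difference of second coordinates in the lift.

For $i\geq1$, the four quarters of $C_i$ subdivide the four arcs added in $\mathcal C_i$. Keep one half of $C_0$ to subdivide $(s_0,t_0)$. ⊠

## A Fixed Covering Vector

**Theorem 2:** Let $n$ be sufficiently large, and let $d$ be any positive covering vector for (3) on the complete directed network with $n$ nodes. There is a feasible problem with $r=0$ and positive costs on which Lemke's algorithm needs at least $2^{\lfloor n^{1/4}/3\rfloor}$ pivots to reach a solution, however ties are broken.

**Proof:** Put

$$k=\lfloor n^{1/4}/3\rfloor,\qquad \ell=2k,\qquad Q=n2^{2k+8},\qquad R=2nQ .$$

Scaling $d$ does not change the pivots. We may therefore assume that the largest entry of $d^c$ is 1, and that it belongs to the arc $(n-1,n)$. Give each arc $a$ the integer label $\lfloor Qd^c_a\rfloor$, counted negatively when $a$ is traversed backwards.

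*The subnetwork.* Represent each pair of nodes in $V=\{1,\dots,n-2\}$ by the arc from the smaller to the larger. For large $n$, Lemma 7 gives a subdivision of $\mathcal C_k$ that is balanced modulo $R$. The label sum of a cycle is at most $nQ<R$ in absolute value, so every such sum is zero as an integer.

Add a return path $t_k,\,n-1,\,n,\,s_k$. It uses $(t_k,n-1)$ forwards and $(s_k,n)$ backwards. Its middle step uses either $(n-1,n)$ forwards or $(n,n-1)$ backwards. By balance, all cycles that traverse the return path in this direction have the same label sum $\gamma Q$. The two choices of middle step give values of $\gamma$ that differ by at least 1. Choose one with $|\gamma|\ge\frac12$.

*The data.* Add to $\mathcal C_k$ a return arc $(t_k,s_k)$ of capacity $2^k$ and cost 0. Let $f$ be a feasible circulation of the resulting network, with flow $F$ on the return arc. Define $x(f)$ as follows. Along the path representing an arc $e$, forward arcs carry $f_e$, and backward arcs carry the capacity of $e$ minus $f_e$. All other arcs carry nothing.

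Let $\bar u$ give each path arc the capacity of its $e$, and every other arc capacity zero. Let $\bar b=Ex(0)$. These demands sum to zero, so the feasible flows for $(\bar b,\bar u)$ are exactly the flows $x(f)$.

Place the cost of each $e$, with the appropriate sign, on one arc of its path. Give $(t_k,n-1)$ a cost $c_0$, to be chosen. The subnetwork has at most $n$ arcs, so up to a term independent of $f$,

$$(c+\theta d^c)\cdot x(f)=\operatorname{cost}(f)-\tau F+\theta\,\delta(f),$$

where $\tau=-c_0-\gamma\theta$ and the rounding error satisfies $|\delta(f)|\le n2^k/Q$. Choose $c_0$ so that $\tau$ covers $[0,2^k]$ as $\theta$ ranges over $[1,2^{k+2}]$. In this range $|\theta\,\delta(f)|\le1/64$.

The arcs used contain no directed cycle. We can therefore make their costs positive by adding differences of node numbers, which changes the objective by a constant on the feasible flows. Give the unused arcs cost 1.

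*The staircase.* Consider the $2^{k+1}$ equally spaced values of $\theta$ at which

$$\tau=\tfrac14,\ \tfrac34,\ \tfrac54,\ \dots,\ 2^k-\tfrac14 .$$

Call them *samples*. At a sample, Lemma 5 shows that $\operatorname{cost}(f)-\tau F$ exceeds its minimum by at least $|F-\lceil\tau\rceil|/4$. Every minimizer of $(c+\theta d^c)\cdot x(f)$ therefore has $|F-\lceil\tau\rceil|\le1/8$.

The problem we give to the algorithm has costs $c$, demands $\Lambda\bar b$ and capacities $\Lambda\bar u$, where $\Lambda$ is large. By Observation 1, at a sample the vector $x/\Lambda$ minimizes $c+\theta d^c$ under demands $\bar b-\theta d^b/\Lambda$ and capacities $\bar u+\theta d^u/\Lambda$.

As $\Lambda\to\infty$, these compact feasible sets decrease to the one for $(\bar b,\bar u)$. So every limit of their minimizers is a minimizer for $(\bar b,\bar u)$. For large $\Lambda$, every solution of (1) at every sample thus satisfies

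$$\left|x_{(t_k,\,n-1)}/\Lambda-\lceil\tau\rceil\right|<\tfrac14. \tag{11}$$

*The count.* The path of the algorithm is continuous and runs from large $\theta$ to $\theta=0$, so it visits every sample. Each pivot accounts for one edge of the path, the first pivot for the initial ray. On an edge where $\theta$ varies, $x$ is affine in $\theta$.

Over three consecutive samples, the second difference of $\lceil\tau\rceil$ is $\pm1$. By (11), no edge contains three samples. There are therefore at least $2^k$ pivots. ⊠

**Comment:** Theorem 2 includes the customary vector of ones. It does not cover vectors that vanish on all the cost rows, such as the one used in [20] for non-negative costs. Those vectors cannot start the algorithm when some cost is negative.

## Lists of Covering Vectors

Between one fixed vector and a random vector lies the option of running the algorithm with each vector of a fixed list. A list of polynomial length is enough, and a very short list is not.

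**Corollary 2:**

a) For each $M$ as in Theorem 1, there is a list of $O(N^2)$ positive covering vectors such that, for every $q$, at least one of them needs at most $2B$ pivots.

b) For any list of at most $\sqrt n$ positive covering vectors for the complete directed network on $n$ nodes, there is one linear problem (3) on which all of them need $2^{\Omega(n^{1/8})}$ pivots.

**Proof:** For a), let $S_q$ be the set of $d\in(0,1]^N$ that need at most $2B$ pivots. By Markov's inequality, $S_q$ has volume at least $\frac12$.

For fixed $d$, membership in $S_q$ is determined by the signs of at most $2^{2N+2}$ affine functions of $q$. Hence $s$ given vectors show at most $(2^{2N+3}s+1)^N$ membership patterns as $q$ varies. So the family $\{S_q\}$ has VC dimension $O(N^2)$. By the $\varepsilon$-net theorem [10], a family of VC dimension $v$ whose members all have probability at least $\frac12$ can be hit by $O(v)$ points.

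For b), split the nodes into blocks of size $\lfloor\sqrt n\rfloor$, one for each vector. Carry out the construction of Theorem 2 in each block, and give all remaining arcs capacity zero. The limiting problem is a direct sum, so one large $\Lambda$ gives (11) for all the vectors. ⊠

**Remark:** Part a) does not construct the list. We have also not tried to optimize the exponents in Theorems 1 and 2. Like the random walk bound of [9] and its successors [3], [6], Theorem 1 is strongly polynomial only when the relevant subdeterminants are polynomially bounded, so it gives no such bound for general linear programs.
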